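# The exact extrapolation range of the Exponential Tail and Weissman estimators for an arbitrary distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The Exponential Tail (ET) method extrapolates from an intermediate quantile to an extreme one. Albert, Dutfoy and Girard determined when its deterministic relative error vanishes, for twice differentiable distributions subject to regular variation and monotonicity conditions. We remove these conditions. For a class of probability levels containing the usual choices, one explicit condition on the mean excess is necessary and sufficient for the consistency of the ET estimator itself, whatever the distribution. No density, moment or domain of attraction is assumed. The proof rests on a converse theorem: the error along a single sequence of levels controls the oscillations of the mean excess function. We also characterize rates of convergence, treat levels of unrestricted depth, and obtain a necessary and sufficient condition for the Weissman estimator.

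**Keywords:** Extreme quantiles, Extrapolation error, Mean excess function, Converse theorems.

**AMS 2000 subject classification:** 62G32, 62G20.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with distribution function $F$, and let $q(p)=\inf\{u:\bar F(u)\le p\}$, where $\bar F=1-F$. We assume throughout that $\bar F(0)>0$, so that relative errors make sense. Given levels $0<p_n\le\alpha_n<1$ and $k_n=\lfloor n\alpha_n\rfloor$, the ET estimator [5] of $q(p_n)$ is

$$\hat q_{\rm ET}=X_{n-k_n+1,n}+\hat\sigma_n\log(\alpha_n/p_n),\qquad \hat\sigma_n=\frac1{k_n}\sum_{i=1}^{k_n}X_{n-i+1,n}-X_{n-k_n+1,n},$$

where $X_{1,n}\le\dots\le X_{n,n}$ are the order statistics. Put

$$\varphi(x)=q(e^{-x}),\quad x_n=\log(1/\alpha_n),\quad y_n=\log(1/p_n),\quad r_n=y_n-x_n,\quad \delta_n=r_n/y_n .$$

Replacing the empirical quantities by $\varphi(x_n)$ and by a scale $\sigma(x_n)$ gives the relative extrapolation error

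$$\varepsilon_{\rm ET}(p_n;\alpha_n)=1-\frac{\varphi(x_n)+r_n\sigma(x_n)}{\varphi(y_n)} .$$

Two scales are natural. One is the derivative $\varphi'$. The other is the population version of $\hat\sigma_n$, namely the mean excess

$$\sigma(x)=\int_0^\infty\big(\varphi(x+s)-\varphi(x)\big)e^{-s}ds=e^{x}\,\mathbb E\big(X-\varphi(x)\big)_+ .\tag{1}$$

For either scale, let $K(x)=x\sigma(x)/\varphi(x)$.

Albert, Dutfoy and Girard [1, Theorem 1] take $\sigma=\varphi'$. They assume that $F$ is twice differentiable, that $K$ is regularly varying with index $\theta_1\le1$, that $K'$ is ultimately monotone, and that $y_n/x_n$ is bounded. Then $K$ has a limit $\ell\in[0,\infty]$, and they obtain three necessary and sufficient conditions for $\varepsilon_{\rm ET}\to0$, according to whether $\ell\in\{0,1\}$, $\ell\in(0,\infty)\setminus\{1\}$ or $\ell=\infty$. As they point out, part of the Gumbel domain of attraction is left uncovered. Discrete distributions and the random error of $\hat q_{\rm ET}$ are also outside their theorem.

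Our main result, Theorem 1, needs no regularity of $F$. Under mild conditions on the levels, which the statistician chooses, $\hat q_{\rm ET}/q(p_n)\to1$ in probability if and only if the mean excess is finite and

$$\delta_n^2\,K(x_n)\,|K(x_n)-1|\to0 .\tag{2}$$

The same condition governs $\varepsilon_{\rm ET}$. In particular, when $\delta_n$ stays away from zero, consistency *implies* that $\ell$ exists and equals $0$ or $1$. Some condition on the levels is unavoidable at this generality (Example 4). For arbitrary levels, Theorem 3(i) contains the three criteria of [1] and removes from them the second derivative, the monotonicity condition and the bound on $y_n/x_n$.

Relative errors of tail approximations were studied earlier in [3, 7, 14], under regularity conditions on the tail. The closest converse known to us is due to de Valk [15, Proposition 1(b)]. For $F$ in the Gumbel domain, he shows that $\varphi$ is extended regularly varying with index 1 if the ET error at level $\alpha^\lambda$ is $o(q(\alpha^\lambda)-q(\alpha))$ as $\alpha\to0$ for *every* $\lambda>1$. Here only one target level per sample size is available, and no domain of attraction is assumed. Converses for other statistics are given by Mason [12] for the Hill estimator and by Ghosh and Resnick [6] for the mean excess plot.

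Our argument is related to ratio Mercerian theorems [4, Chapter 5] and to one-radius converses of the mean value theorem [10]. It borrows two classical devices: the passage from a Harnack inequality to a decay of oscillations [13], and integration over half a window, as used for delay equations [8]. Both are proved here in the form needed.

Section 2 states the converse theorem for a general monotone function. Sections 3 and 4 apply it to the ET and Weissman methods, and Section 5 gives examples. The main proofs are in Section 6, and four lemmas are proved in the Appendix.

## 2 Theoretical framework

We write $f\asymp g$ when $f=O(g)$ and $g=O(f)$, and $\operatorname{osc}(g;I)=\sup_Ig-\inf_Ig$.

A *gauge* is a positive nondecreasing function $\rho$ on $(0,\infty)$ such that $\rho(x)\to\infty$ and $\rho(x)/x$ is nonincreasing. A gauge is continuous, and either $\rho(x)=o(x)$ or $\rho(x)\asymp x$.

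A *rate* is a positive nonincreasing function $\eta$ on a half-line such that $\eta(x)\to0$, $\eta(x)=O(\eta(x+1))$ and $e^{-x}=O(\eta(x))$.

Consider the following assumptions.

**(B1)** $x_n\to\infty$ and $y_n-x_n\asymp\rho(x_n)$ for a gauge $\rho$.

**(B2)** $\varphi$ is nondecreasing and ultimately positive, and one of the following holds:

- **(M)** $\sigma$ is the integral in (1), and is finite;
- **(D)** ultimately, $\varphi$ is $C^1$, $\sigma=\varphi'$, and $e^{-bx}\varphi'(x)$ is nonincreasing for some $b>0$.

**(B3)** In case (M), $\varphi(x)=O(e^{ax})$ for some $a\in(0,1)$.

Set $\Phi=\varphi+c\sigma$, with $c=b=1$ in case (M) and $c=0$ in case (D). In case (M), $\Phi(x)=e^x\int_x^\infty\varphi(s)e^{-s}ds$, so $\Phi$ is locally absolutely continuous with derivative $\Phi-\varphi=\sigma$, even if $\varphi$ has jumps. In both cases, for large $u\le v$,

$$\Phi(v)-\Phi(u)=\int_u^v\sigma(s)\,ds,\qquad 0\le\sigma(v)\le e^{b(v-u)}\sigma(u).\tag{3}$$

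Finally, define

$$T(x,y)=\varphi(x)+(y-x)\sigma(x),\qquad \Delta(x,y)=1-\frac{T(x,y)}{\varphi(y)},\qquad \omega(x)=\frac{\rho(x)}{\varphi(x)}\operatorname{osc}\big(\sigma;[x,x+\rho(x)]\big).$$

**Proposition 1 (One sequence controls the whole range).** *Suppose (B1)–(B3) hold. Let $\eta$ be a rate such that $(x_{n+1}-x_n)_+=O(\eta(x_n))$. The following are equivalent.*

*(i) $\Delta(x_n,y_n)=O(\eta(x_n))$ as $n\to\infty$.*

*(ii) $\omega(x)=O(\eta(x))$ as $x\to\infty$.*

*(iii) For every $L>0$, $\sup_{x\le y\le x+L\rho(x)}|\Delta(x,y)|=O(\eta(x))$ as $x\to\infty$.*

The substantial implication is (i)$\Rightarrow$(ii). A single error $\Delta(x,y)$ can be small through cancellation, and the proposition shows that this cannot happen at every threshold. The next result identifies the functions for which $\omega\to0$.

**Proposition 2 (Role of $K$).** *Suppose (B1) and (B2) hold and $(x_{n+1}-x_n)_+\to0$. The following are equivalent.*

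*(i) $\omega(x)\to0$ as $x\to\infty$.*

*(ii) Condition (2) holds.*

*(iii) $\rho(x)\sigma(x)/\varphi(x)\to0$, or $K(x)\to1$, as $x\to\infty$.*

*Each of them implies $\sigma=O(\varphi/\rho)$ and (B3).*

## 3 Application to the ET method

Let $\varphi(x)=q(e^{-x})$, so that $\varepsilon_{\rm ET}(p_n;\alpha_n)=\Delta(x_n,y_n)$. The conditions on the levels are:

**(S1)** $\alpha_n\to0$ and $n\alpha_n$ is ultimately nondecreasing.

**(S2)** $\log(\alpha_n/p_n)\asymp\rho(\log(1/\alpha_n))$ for a gauge $\rho$.

**(S3)** $n\alpha_n\to\infty$ and $np_n=O(1)$.

For instance, all three hold when $n\alpha_n=n^{a_1}(\log n)^{b_1}$ and $np_n=n^{-a_2}(\log n)^{-b_2}$, with nonnegative exponents, $a_1<1$ and $a_1+b_1>0$. One takes $\rho(x)=x$ if $a_1+a_2>0$, and $\rho(x)=\log(e+x)$ otherwise.

**Theorem 1 (Necessary and sufficient condition for consistency).** *Suppose (S1) and (S2) hold.*

*(i) Assume also (S3). Let $F$ be arbitrary and let $\sigma$ be the mean excess (1). Then $\hat q_{\rm ET}/q(p_n)\to1$ in probability if and only if $\mathbb EX_+<\infty$ and (2) holds.*

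*(ii) Assume either that $\sigma$ is the mean excess and $\mathbb EX_+^\nu<\infty$ for some $\nu>1$, or that (D) holds. Then $\varepsilon_{\rm ET}(p_n;\alpha_n)\to0$ if and only if (2) holds.*

By Proposition 2, the criterion takes one of two forms.

- If $\delta_n\to0$, it reads $\delta_nK(x_n)\to0$.
- Otherwise, for example when $p_n=n^{-\tau}$ with $\tau>1$, it reads: $K(x)\to0$ or $K(x)\to1$.

Thus the condition $\ell\in\{0,1\}$, which defines the first sub-domain in [1], characterizes among all distributions those for which the ET estimator reaches the level $n^{-\tau}$.

Moreover, $\rho\sigma/\varphi\to0$ implies $q(p_n)/q(\alpha_n)\to1$, by (7) below. Hence, unless $K\to1$, the ET estimator can be consistent only when the target is asymptotically equivalent to the threshold.

**Remark 1.** Under the assumptions of [1], their equation (20) gives $\varphi''(x)/\varphi'(x)=(K(x)+\theta_1-1+o(1))/x$. So (D) holds whenever $K(x)=O(x)$. If $\theta_1<1$, then $\varphi''/\varphi'\to0$, and the two scales are asymptotically equivalent by dominated convergence. Under (S1)–(S3), the three conditions of [1] are then also the exact consistency conditions for $\hat q_{\rm ET}$.

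**Theorem 2 (Order of the errors).** *Let $\eta$ be a rate.*

*(i) In the setting of Theorem 1(i), assume $k_n^{-1/2}=O(\eta(x_n))$. Then $\hat q_{\rm ET}/q(p_n)-1=O_P(\eta(x_n))$ if and only if $\mathbb EX_+<\infty$ and $\omega=O(\eta)$.*

*(ii) In the setting of Theorem 1(ii), $\varepsilon_{\rm ET}(p_n;\alpha_n)=O(\eta(x_n))$ if and only if $\omega=O(\eta)$.*

*(iii) In the setting of Theorem 1(ii), if $\varepsilon_{\rm ET}(p_n;\alpha_n)=o(\delta_n^2)$, then $K(x)\to0$ or $K(x)\to1$.*

The order $\delta_n^2$ was found in [1, Theorem 2] for $\ell\in(0,\infty)\setminus\{1\}$. By part (iii), it cannot be improved outside the class $\ell\in\{0,1\}$, even when $K$ has no limit.

Condition (S2) implies that $y_n/x_n$ is bounded. The next theorem lifts this restriction.

**Theorem 3 (Levels of unrestricted depth).**

*(i) Let $p_n\le\alpha_n\to0$ be arbitrary. Assume that $\varphi$ is ultimately $C^1$, that $\sigma=\varphi'$ and that $K(x)\to\ell\in[0,\infty]$. If $\ell\in\{0,\infty\}$, assume also that $K$ is regularly varying. Then $\varepsilon_{\rm ET}(p_n;\alpha_n)\to0$ if and only if*

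$$r_n\sigma(x_n)/\varphi(x_n)\to0\ \text{ when }\ell\ne1,\qquad \sigma(y_n)/\sigma(x_n)\to1\ \text{ when }\ell=1 .$$

*(ii) Let $F$ and $\sigma$ be as in Theorem 1(ii). Assume (S1) and $\liminf\delta_n>0$. Then $\sup_{p\in[p_n,\alpha_n]}|\varepsilon_{\rm ET}(p;\alpha_n)|\to0$ if and only if one of the following holds:*

- *(a) $\varphi(y_n)/\varphi(x_n)\to1$ and $r_n\sigma(x_n)/\varphi(x_n)\to0$;*
- *(b) $K(x)\to1$ and $\sup_{s\in[x_n,y_n]}|\sigma(s)/\sigma(x_n)-1|\to0$.*

When $y_n/x_n$ is bounded, the condition in (i) is automatic for $\ell\in\{0,1\}$. It reduces to $\delta_n\to0$ for the other finite values of $\ell$, and to $\delta_nK(x_n)\to0$ for $\ell=\infty$. These are the three criteria of [1, Theorem 1].

## 4 Application to the Weissman method

The Weissman estimator [16], based on the Hill estimator [11], is

$$\hat q_{\rm W}=X_{n-k_n+1,n}(\alpha_n/p_n)^{\hat\gamma_n},\qquad \hat\gamma_n=\frac1{k_n}\sum_{i=1}^{k_n}\log X_{n-i+1,n}-\log X_{n-k_n+1,n}.$$

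Its relative error is scale invariant, so we may assume $\bar F(1)>0$. Put $\psi=\log\max(\varphi,1)$, and let $\gamma$ be the scale attached to $\psi$ by (M) or (D). The deterministic error is $\varepsilon_{\rm W}(p_n;\alpha_n)=1-q(\alpha_n)(\alpha_n/p_n)^{\gamma(x_n)}/q(p_n)$. The relevant condition is

$$\rho(x)\operatorname{osc}\big(\gamma;[x,x+\rho(x)]\big)\to0\quad\text{as }x\to\infty.\tag{W}$$

**Theorem 4 (Necessary and sufficient condition, Weissman framework).** *Suppose (S1) and (S2) hold.*

*(i) Assume (S3) and $\log q(\alpha_n)=o(\sqrt{k_n})$, and let $\gamma$ be the mean excess of $\psi$. Then $\hat q_{\rm W}/q(p_n)\to1$ in probability if and only if $\gamma$ is finite and (W) holds.*

*(ii) If $(\psi,\gamma)$ satisfies (B2) and (B3), then $\varepsilon_{\rm W}(p_n;\alpha_n)\to0$ if and only if (W) holds.*

*(iii) If $\rho(x)\asymp x$, then (W) holds if and only if $\gamma(x)=\gamma_\infty+o(1/x)$ for some $\gamma_\infty\in[0,\infty)$.*

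The growth condition in (i) is satisfied as soon as $X_+$ has a finite moment of some positive order and $k_n/(\log n)^2\to\infty$.

In the Fréchet domain, [1, Theorem 3(i)] assumes a negative second-order parameter, which makes $\gamma(x)-\gamma_\infty$ exponentially small in $x$. Part (iii) shows that the exact requirement for reaching $p_n=n^{-\tau}$, $\tau>1$, is only $o(1/x)$. Conditions of this logarithmic type also appear in the theory of super-slow variation [2, 14].

## 5 Illustrations

The first three examples lie outside the theorems of [1]. In them we assume (S1)–(S3).

**Example 1 (Gumbel domain, no limit $\ell$).** Let $\varphi(x)=x(2+\sin\log x)$. Then $\varphi''/\varphi'\to0$, so $F$ is in the Gumbel domain, and $K$ asymptotically oscillates between $1-1/\sqrt3$ and $1+1/\sqrt3$. The ET estimator is consistent if and only if $\delta_n\to0$.

**Example 2 (Discrete distributions).** For the standard exponential distribution $K\equiv1$, and the ET estimator is always consistent. Rounding the data up gives $\varphi(x)=\lceil x\rceil$ and $\sigma(x)=e^{x-\lceil x\rceil}/(1-e^{-1})$. The estimator is then consistent if and only if $\delta_n\to0$.

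For a Poisson distribution, $\varphi(x)\sim x/\log x$ and $\sigma$ is bounded. Also $\sigma\ge1$ at the points $-\log\bar F(m)$, $m\in\mathbb N$, whose consecutive ratios tend to 1. By Proposition 2(iii), the ET estimator is consistent if and only if $\delta_n\log\log(1/\alpha_n)\to0$.

**Example 3 (Fréchet domain).** Let $\psi(x)=\gamma_\infty x+d\log x$ for large $x$, with $\gamma_\infty>0$ and $d\neq0$. Then $\gamma(x)=\gamma_\infty+d/x+O(x^{-2})$ and $\gamma'(x)=O(x^{-2})$. If $k_n/(\log n)^2\to\infty$, the Weissman estimator is consistent if and only if $\delta_n\to0$.

The last two examples show that the remaining assumptions cannot simply be dropped.

**Example 4 (Irregular levels).** Let $t_j=j!$. Choose a smooth $\sigma$ with values in $[1,2]$ and $\sigma'\to0$, equal alternately to 1 and 2 on the intervals $[t_j,t_{j+1}-\sqrt{t_{j+1}}]$, for large $j$. Let $\varphi(x)=\int_0^x\sigma$. Then (D) holds, and $K(t_j)$ has the limit points $1/2$ and $2$. Take $\alpha_n$ satisfying (S1).

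Put $y_n=2x_n$ if $\sigma$ is constant on $[x_n,2x_n]$, and $y_n=x_n+\sqrt{x_n}$ otherwise. Then $\varepsilon_{\rm ET}=O(x_n^{-1/2})$, but (2) fails along the thresholds just above the $t_j$. So (S2) cannot be replaced by the boundedness of $y_n/x_n$.

Alternatively, every point of $[1,2]$ is a limit point of $\varphi(y)/y$. We may therefore choose $y_n\ge nx_n$ with $\varphi(y_n)/y_n-\sigma(x_n)\to0$. Then $\varepsilon_{\rm ET}\to0$ although $K$ has no limit. So the supremum in Theorem 3(ii) is needed.

**Example 5 (The moment condition).** Let $\varphi(x)=e^x/x^2$ for $x\ge2$. The mean excess is $\sigma(x)=e^x(x-1)/x^2$, so $K(x)=x(x-1)$. Take $n\alpha_n=\log n$ and $r_n=\log(x_n\log x_n)$. Then (S1)–(S3) hold and (2) fails. Yet $T(x_n,y_n)$ and $\varphi(y_n)$ are both equivalent to $e^{x_n}(\log x_n)/x_n$, so $\varepsilon_{\rm ET}\to0$. Thus $\nu=1$ is not enough in Theorem 1(ii). The estimator itself is inconsistent here, by Theorem 1(i).

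## 6 Proofs of main results

All arguments of functions are taken large enough. The letter $C$ denotes a constant which may change from line to line and does not depend on $x$, $n$ or $j$.

**Preliminaries.** Since $\varphi=\Phi-c\sigma$, (3) gives, for $u\le w\le v$,

$$\varphi(v)-T(u,v)=\int_u^v(\sigma(s)-\sigma(u))\,ds-c\,(\sigma(v)-\sigma(u)),\tag{4}$$

$$|\varphi(v)-\varphi(u)-(v-u)\sigma(w)|\le(v-u+1)\operatorname{osc}(\sigma;[u,v]).\tag{5}$$

Covering $[u,v]$ by consecutive intervals of length $\rho(u)$ gives

$$\operatorname{osc}(\sigma;[u,v])\le\Big(1+\frac{v-u}{\rho(u)}\Big)\frac{\varphi(v)}{\rho(u)}\sup_{s\ge u}\omega(s).\tag{6}$$

If $\sigma\le C_0\varphi/\rho$ on $[z,\infty)$, then integrating $(\log\Phi)'=\sigma/\Phi$ gives

$$\Phi(z+s)\le\Phi(z)\exp(C_0s/\rho(z)),\qquad s\ge0.\tag{7}$$

Hence $\sigma=O(\varphi/\rho)$ implies that $\Phi\sim\varphi$, that $\log\varphi(x)=o(x)$, and that $\varphi(x+L\rho(x))=O(\varphi(x))$ for every $L$.

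Under (B1), fix $\kappa>0$ small and $A\ge\max(1,1/\kappa)$ large, so that $h=\kappa\rho$ satisfies $h(x)\le x$ and

$$h(x)\le y_m-x\le Ah(x)\quad\text{whenever }|x_m-x|\le2.\tag{8}$$

Since $h(x)/x$ is nonincreasing, we have $h(x+Lh(x))\le(1+L)h(x)$ for all $L\ge0$.

Let $n(x)$ be the last index $n$ with $x_n\le x$. Then $n(x)\to\infty$ and $x_{n(x)}\le x<x_{n(x)+1}$. If $(x_{n+1}-x_n)_+\to0$, both of these thresholds equal $x+o(1)$. This is the case under (S1), which gives

$$x_{n+1}-x_n\le1/n=O(e^{-x_n}).\tag{9}$$

Finally, every vanishing quantity is dominated by a rate. If $a_n\to0$, then $\eta(x)=1/x+\sup_n|a_n|e^{-(x-x_n)_+}$ is a rate with $\eta(x)\ge1/x$ and $\eta(x_n)\ge|a_n|$. The same construction applies to a function tending to zero. It also applies to an $o_P(1)$ sequence, since such a sequence is $O_P(a_n)$ for some $a_n\to0$. A sum of two rates is a rate.

**Proof of Proposition 1.** The implication (ii)$\Rightarrow$(iii) follows from (5) and (6), and (iii)$\Rightarrow$(i) is clear. Assume (i).

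*Step 1: passing to all thresholds.* We have $T(u,y)=\Phi(u)+(y-u-c)\sigma(u)$. For $u\le v\le y-c$, (3) gives

$$T(v,y)-T(u,y)\le(e^{b(v-u)}-1)(y-u-c)\sigma(u),$$

and hence $T(v,y)\le e^{b(v-u)}T(u,y)$. Let $n=n(x)$, so that $x_{n+1}-x_n=O(\eta(x))$. Applying the last inequality with $(u,v)=(x_n,x)$ and with $(u,v)=(x,x_{n+1})$ yields

$$\Delta(x,y_n)\ge-C\eta(x),\qquad\Delta(x,y_{n+1})\le C\eta(x).\tag{10}$$

By (8), both $y_n$ and $y_{n+1}$ lie in $W(x)=[x+h(x),x+Ah(x)]$.

*Step 2: a priori bounds.* The second inequality in (10) gives $\varphi(x+h(x))\le2\varphi(x)+2Ah(x)\sigma(x)$. By Lemma 1, $\varphi(x+Lh(x))=O(\varphi(x))$ for every $L$. The first inequality in (10) then gives $h(x)\sigma(x)\le2\varphi(y_n)=O(\varphi(x))$. In particular, $\Phi\sim\varphi$.

*Step 3: an approximate mean value property.* Consider the continuous function

$$y\mapsto\frac1{y-x}\int_x^y\sigma(s)\,ds-\sigma(x),\qquad y\in W(x).$$

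By (4), (10) and Step 2, it is at least $-\beta(x)$ at $y_n$ and at most $\beta(x)$ at $y_{n+1}$, where

$$\beta(x)=\frac{C\eta(x)\varphi(x)+\operatorname{osc}(\sigma;[x,x+Ah(x)])}{h(x)} .$$

So its absolute value is at most $\beta(x)$ at some point of $W(x)$.

Now fix a large $x$. Set $z_0=x$, $z_{j+1}=z_j+Ah(z_j)$ and $B_j=[z_j,z_{j+1}]$. Define

$$u_j=\Phi(z_j)/h(z_j),\qquad m_j=\inf_{B_j}\sigma,\qquad\Omega_j=\operatorname{osc}(\sigma;B_j).$$

By Step 2, $u_{j+1}\asymp u_j$ and $\sup_{B_j}\sigma\le Cu_j$, uniformly in $j$ and $x$. Lemma 2 applies to $\sigma$ on $B_j,B_{j+1},B_{j+2}$ with tolerance

$$\beta_j=C\eta(x)u_j+(\Omega_j+\Omega_{j+1}+\Omega_{j+2})/h(x).$$

Let $C_A$ and $\theta<1$ be the constants of that lemma.

*Step 4: slow growth of $u_j$.* Fix $\lambda>1$ with $\theta\lambda^2<1$, and $\xi\in(0,1)$ with $1+2AC_A\xi\le\lambda$. For $x$ large, $\beta_j\le\xi^2u_{j+1}$ for all $j$. Lemma 2(i) and (ii), together with (3), give

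$$m_{j+1}\le m_j+C_A\xi^2u_{j+1},$$

$$u_{j+2}\le\frac{\Phi(z_{j+2})}{h(z_{j+1})}=u_{j+1}+\frac A{|B_{j+1}|}\int_{B_{j+1}}\sigma\le u_{j+1}+AC_A(m_j+\xi^2u_{j+1}).$$

Therefore $v_j=m_j+\xi u_{j+1}$ satisfies $v_{j+1}\le(1+2AC_A\xi)v_j\le\lambda v_j$. Since $v_0\le Cu_0$, we obtain $u_j\le C\lambda^ju_0$.

*Step 5: contraction.* By Step 4, $S=\sup_j\lambda^{-j}\Omega_j$ is finite. Lemma 2(iii) gives $\Omega_j\le\theta\,\Omega_{j+2}+C_A\beta_j$, and hence

$$S\le\theta\lambda^2S+C\eta(x)u_0+CS/h(x).$$

As $\theta\lambda^2<1$ and $h(x)\to\infty$, it follows that $\Omega_0\le S\le C\eta(x)u_0$ for large $x$. Since $B_0\supset[x,x+\rho(x)]$ and $u_0\asymp\varphi(x)/\rho(x)$, this proves (ii). ∎

**Proof of Proposition 2.** Note that $\delta_n\asymp\rho(x_n)/x_n$ and that $\rho\sigma/\varphi=(\rho(x)/x)K$. So (iii) implies (ii). It also implies $\sigma=O(\varphi/\rho)$, and hence (B3) by (7).

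(iii)$\Rightarrow$(i). If $\rho\sigma/\varphi\to0$, then (7) gives $\varphi(x+\rho(x))\sim\varphi(x)$. Hence $\sigma=o(\varphi(x)/\rho(x))$ uniformly on $[x,x+\rho(x)]$, and $\omega\to0$.

If $K\to1$, then $\Phi\sim\varphi$ and $x\sigma(x)/\Phi(x)\to1$. So $\Phi$ is regularly varying with index 1, and $\sigma(x)\sim\Phi(x)/x$ is slowly varying. Since $\rho(x)=O(x)$, the uniform convergence theorem [4, Theorem 1.2.1] gives $\omega\to0$.

(i)$\Rightarrow$(iii). Suppose first that $\rho(x)=o(x)$. Fix $L>0$ and put $u=x-L\rho(x)$. Eventually $u\ge x/2$, so $\rho(u)\ge\rho(x)/2$. By (6), $\operatorname{osc}(\sigma;[u,x])=o(\varphi(x)/\rho(x))$. Then (5) and $\varphi(u)>0$ give $L\rho(x)\sigma(x)\le(1+o(1))\varphi(x)$. As $L$ is arbitrary, $\rho\sigma/\varphi\to0$.

Suppose next that $\rho(x)\asymp x$. Then (6) shows that the hypothesis of Lemma 3 holds, so $K\to0$ or $K\to1$.

(ii)$\Rightarrow$(iii). By (3),

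$$K(v)\le(v/u)\,e^{b(v-u)}K(u),\qquad u\le v.\tag{11}$$

If $\rho(x)=o(x)$, then $\delta_n\to0$, and (2) is equivalent to $\delta_nK(x_n)\to0$. Applying (11) with $u=x_{n(x)}$ and $v=x$ gives $\rho\sigma/\varphi\to0$.

If $\rho(x)\asymp x$, arrange the distinct values of $(x_n)$ as $w_1<w_2<\cdots$. The gaps $w_{i+1}-w_i$ tend to zero, and by (2) the distance from $K(w_i)$ to $\{0,1\}$ tends to zero. By (11), eventually $K(w_{i+1})\le2K(w_i)$, so the sequence cannot pass from a small neighbourhood of 0 to a small neighbourhood of 1. It therefore converges to 0 or to 1. Using (11) on each side of $x\in[w_i,w_{i+1}]$ shows that $K(x)$ has the same limit. ∎

**Proof of Theorem 2.** We begin with (ii). If $\mathbb EX_+^\nu<\infty$, then $\varphi(x)^\nu e^{-x}\le\mathbb EX_+^\nu$, so (B3) holds. In view of (9), Proposition 1 applies to every rate, and (ii) follows.

(iii) Choose a rate $\eta_0(x)\ge1/x$ such that $\varepsilon_{\rm ET}(p_n;\alpha_n)=O(\delta_n^2\eta_0(x_n))$. Then $\eta(x)=\eta_0(x)\rho(x)^2/x^2$ is a rate, and (ii) gives $\omega=O(\eta)$. For fixed $t\in(0,1)$, (6) yields

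$$\operatorname{osc}(\sigma;[tx,x])=O(\eta_0(tx)\varphi(x)/x)=o(\varphi(x)/x).$$

Lemma 3 gives the conclusion.

(i) Either side of the equivalence implies $\sigma=O(\varphi/\rho)$, by Lemma 4(i) for the left side and by Proposition 2 for the right side. So (B2) and (B3) hold. With $Z_n=x_n+O_P(k_n^{-1/2})$ as in the Appendix, Lemma 4(ii) gives

$$1-\hat q_{\rm ET}/q(p_n)=\Delta(Z_n,y_n)+O_P(k_n^{-1/2}).\tag{12}$$

If $\omega=O(\eta)$, Proposition 1(iii) shows that the right side of (12) is $O_P(\eta(x_n))$.

Conversely, suppose that the left side of (12) is $O_P(\eta(x_n))$. There is then a constant $M$ such that, for all large $n$, the event

$$\{|Z_n-x_n|\le Mk_n^{-1/2},\ |\Delta(Z_n,y_n)|\le M\eta(x_n)\}$$

has positive probability. Let $x_n'$ be a value of $Z_n$ on this event. The deterministic pair $(x_n',y_n)$ satisfies (B1), and $\eta(x_n')\asymp\eta(x_n)$. Moreover,

$$(x_{n+1}'-x_n')_+\le1/n+2Mk_n^{-1/2}=O(\eta(x_n')).$$

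Proposition 1, applied to this pair, gives $\omega=O(\eta)$. ∎

**Proof of Theorem 1.** Every vanishing quantity is dominated by a rate, which in case (i) can be chosen to dominate $k_n^{-1/2}$ as well. By Theorem 2, each convergence is therefore equivalent to $\omega\to0$, together with $\mathbb EX_+<\infty$ in case (i). By Proposition 2, $\omega\to0$ is equivalent to (2). ∎

**Proof of Theorem 3.** Write $a_n=r_n\sigma(x_n)/\varphi(x_n)$. We use twice the following observation. If $K\to1$, then, uniformly in $s\ge x_n$,

$$\frac{T(x_n,s)}{\varphi(s)}=\frac{\sigma(x_n)\,(x_n/K(x_n)+s-x_n)}{\sigma(s)\,s/K(s)}\sim\frac{\sigma(x_n)}{\sigma(s)}.\tag{13}$$

(i) The case $\ell=1$ follows from (13). Otherwise, put $t_n=y_n/x_n$ and $I_n=\int_1^{t_n}K(x_ns)\,ds/s$. Then $a_n=(t_n-1)K(x_n)$ and

$$\log(1-\varepsilon_{\rm ET})=\log(1+a_n)-I_n .$$

It suffices to consider subsequences along which $t_n\to t\in[1,\infty]$ and $a_n\to a_\infty\in[0,\infty]$, and to show that the right side tends to zero exactly when $a_\infty=0$.

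*Case $\ell\in(0,\infty)\setminus\{1\}$.* Here $I_n=(\ell+o(1))\log t_n$, and $a_\infty=0$ exactly when $t=1$. If $t<\infty$, the limit is $\log(1+\ell(t-1))-\ell\log t$. By strict convexity or concavity of $t^\ell$, it vanishes only at $t=1$. If $t=\infty$, the right side is $(1-\ell+o(1))\log t_n$, which diverges.

*Case $\ell=\infty$.* If $t=1$, the uniform convergence theorem gives $I_n=(1+o(1))a_n$, and the claim follows. If $t>1$, then $a_\infty=\infty$, $\log t_n=o(I_n)$ and, by regular variation, $K(x_n)=O(I_n)$. Hence $\log(1+a_n)\le\log t_n+\log K(x_n)=o(I_n)$, and the right side tends to $-\infty$.

*Case $\ell=0$.* The index of $K$ is nonpositive. Potter's bound [4, Theorem 1.5.6] gives $K(x_ns)\le2\sqrt s\,K(x_n)$ for $s\ge1$. Hence $I_n\le2a_n$, which settles the case $a_\infty=0$. In general, splitting the integral at $s=1/K(x_n)$ and using $t_nK(x_n)\le1+a_n$ gives

$$I_n\le4\sqrt{K(x_n)}+\log(1+a_n)\sup_{s\ge x_n}K(s).$$

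If $a_\infty>0$, it follows that $I_n=o(\log(1+a_n))$, so the right side stays away from zero.

(ii) Condition (a) is sufficient by monotonicity of $\varphi$, and (b) is sufficient by (13).

Conversely, assume uniform convergence. For some $d>0$, eventually $(1+d)x_n\le y_n$. Theorem 1(ii), applied to the targets $(1+d)x_n$, shows that $K\to0$ or $K\to1$. If $K\to1$, then (13) gives (b).

If $K\to0$, then $\Phi\sim\varphi$ and $x\sigma(x)/\Phi(x)\to0$, so $\varphi$ is slowly varying. With $s_n=(x_n+y_n)/2\in[y_n/2,y_n]$, we get

$$\frac{1+a_n}{1+a_n/2}=\frac{T(x_n,y_n)}{T(x_n,s_n)}\sim\frac{\varphi(y_n)}{\varphi(s_n)}\to1 .$$

Thus $a_n\to0$ and $\varphi(y_n)\sim T(x_n,y_n)\sim\varphi(x_n)$, which is (a). ∎

**Proof of Theorem 4.** We apply the previous results to $\log\max(X,1)$, with $(\psi,\gamma)$ in place of $(\varphi,\sigma)$. For large $n$, $\log(1-\varepsilon_{\rm W})=-\psi(y_n)\Delta(x_n,y_n)$. With probability tending to one, $\log\hat q_{\rm W}$ is the ET estimator computed from the transformed sample. So each convergence in (i) and (ii) says that the corresponding relative ET error, multiplied by $\psi(y_n)$, tends to zero. Condition (W) says that $\psi\omega\to0$.

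The function $\psi$ is ultimately bounded below by a positive constant. By Theorem 1 and Proposition 2, either side of (i) or (ii) therefore implies $\gamma=O(\psi/\rho)$. By (7), it follows that

$$\psi(x+1)\sim\psi(x),\qquad\psi(y_n)\asymp\psi(x_n),\qquad\log\psi(x)=o(x).$$

Consequently, $\eta_0/\psi$ is a rate whenever $\eta_0$ is a rate with $\eta_0(x)\ge1/x$. Choose $\eta_0$ to dominate the quantity assumed to vanish, and also $\psi(x_n)/\sqrt{k_n}$ in case (i). Theorem 2 with $\eta=\eta_0/\psi$ then gives both directions of (i) and (ii).

If $\rho(x)\asymp x$, then (W) is equivalent to $\operatorname{osc}(\gamma;[x,2x])=o(1/x)$. Summing over the intervals $[2^ix,2^{i+1}x]$, $i\ge0$, shows that $\gamma$ has a finite limit $\gamma_\infty$ and that $\gamma(x)-\gamma_\infty=o(1/x)$. The converse is immediate, and (iii) follows. ∎

## Appendix: Auxiliary results

The function $h$ and the constant $A$ are those of (8). The first lemma excludes rapid growth of $\varphi$.

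**Lemma 1.** *Assume (B2) and (B3), and suppose that $\varphi(x+h(x))\le C(\varphi(x)+h(x)\sigma(x))$ for all large $x$. Then $\varphi(x+Lh(x))=O(\varphi(x))$ for every $L>0$.*

**Proof.** Average the hypothesis over $x\in[z,w]$, where $w=z+h(z)/2$. Since $h(w)\le3h(z)/2$ and $\int_z^w\sigma\le\Phi(w)$, we obtain $\varphi(z+h(z))\le4C\Phi(w)$. Also $z+h(z)\ge w+h(w)/3$, and $w$ takes all large values. Hence

$$\varphi(w+h(w)/3)\le C_1\Phi(w)\quad\text{for all large }w.\tag{14}$$

In case (D) we have $\Phi=\varphi$, and it suffices to iterate (14).

In case (M), fix a large $z$. Put $l=h(z)/6$ and $S=\sup_{s\ge0}e^{-as}\varphi(z+s)$, which is finite by (B3). Then $\Phi(z+s)\le Se^{as}/(1-a)$ for $s\ge0$. For $s\ge l$, (14) at $w=z+s-l$ gives

$$e^{-as}\varphi(z+s)\le C_1e^{-al}S/(1-a)\le S/2,$$

provided $z$ is large. The supremum defining $S$ can thus be restricted to $s<l$, so $S\le\varphi(z+l)$. Applying (14) at $z$ now gives $\varphi(z+2l)\le C_1\varphi(z+l)/(1-a)$.

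With $w=z+l$ we have $h(w)\le7l$. Hence $\varphi(w+h(w)/7)\le C\varphi(w)$ for all large $w$, and iteration completes the proof. ∎

The second lemma gives a minimum principle, a weak Harnack inequality and a decay of oscillations for one-sided means.

**Lemma 2.** *Let $z_{j+1}=z_j+Ah(z_j)$ and $B_j=[z_j,z_{j+1}]$. Let $g$ be bounded and measurable on $B=B_0\cup B_1\cup B_2$, and let $\beta>0$. Suppose that for every $s\in B_0\cup B_1$ there is $y\in[s+h(s),s+Ah(s)]$ such that*

$$\Big|g(s)-\frac1{y-s}\int_s^yg\Big|\le\beta .$$

*Then there are constants $C_A\ge1$ and $\theta\in(0,1)$, depending only on $A$, such that:*

*(i) $\inf_{B_1}g\le\inf_{B_0}g+C_A\beta$;*

*(ii) if $g\ge0$ on $B$, then $|B_1|^{-1}\int_{B_1}g\le C_A(\inf_{B_0}g+\beta)$;*

*(iii) $\operatorname{osc}(g;B_0)\le\theta\operatorname{osc}(g;B_2)+C_A\beta$.*

**Proof.** A window $[s,y]$ with $s\in B_j$ is contained in $B_j\cup B_{j+1}$. Moreover, $h(z_{j+1})\le(1+A)h(z_j)$, so $z_{j+2}-z_j\le A(2+A)h(z_j)$.

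(i) Let $j\in\{0,1\}$. Put $f(s)=g(s)+3\beta s/h(z_j)$ and $S=\sup_{B_j\cup B_{j+1}}f$. For $s\in B_j$, the mean of $f$ over the window of $s$ is at least $f(s)-\beta+3\beta/2$. Thus $\sup_{B_j}f\le S-\beta/2$, which forces $S=\sup_{B_{j+1}}f$. The same argument applies to $-g$. With $C'=3A(2+A)$, we conclude that

$$\sup_{B_j}g\le\sup_{B_{j+1}}g+C'\beta,\qquad\inf_{B_j}g\ge\inf_{B_{j+1}}g-C'\beta.\tag{15}$$

(ii) Start from any $s_0\in B_0$. As long as $s_i\le z_2$, nonnegativity of $g$ gives

$$\int_{s_i}^{s_i+h(s_i)}g\le Ah(s_i)(g(s_i)+\beta).$$

There is therefore a point $s_{i+1}\in[s_i+h(s_i)/2,\,s_i+h(s_i)]$ with $g(s_{i+1})\le2A(g(s_i)+\beta)$. The sequence passes $z_2$ after at most $2A(2+A)+1$ steps, and the intervals of integration then cover $B_1$. Each has length at most $h(z_2)\le2|B_1|$. Adding the integrals gives

$$|B_1|^{-1}\int_{B_1}g\le C''(g(s_0)+\beta),$$

with $C''\ge2$ depending only on $A$. Now take the infimum over $s_0$.

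(iii) Let $m=\inf_Bg$ and $M=\sup_Bg$. Apply (ii) to $g-m$ and to $M-g$, and add the results:

$$M-m\le C''\big(M-m-\operatorname{osc}(g;B_0)+2\beta\big).$$

Hence $\operatorname{osc}(g;B_0)\le\theta(M-m)+2\beta$, with $\theta=1-1/C''$. Finally, (15) gives $M-m\le\operatorname{osc}(g;B_2)+4C'\beta$. ∎

The third lemma explains why only the limits 0 and 1 occur.

**Lemma 3.** *Assume (B2), and suppose that $\operatorname{osc}(\sigma;[tx,x])=o(\varphi(x)/x)$ for every $t\in(0,1)$. Then $K(x)\to0$ or $K(x)\to1$.*

**Proof.** By the hypothesis and (5), locally uniformly in $t\in(0,1]$,

$$\frac{\varphi(tx)}{\varphi(x)}=1-(1-t)K(x)+o(1),\qquad\frac{x\sigma(tx)}{\varphi(x)}=K(x)+o(1).$$

The first ratio is positive and $t$ can be taken arbitrarily small, so $\limsup K\le1$. Dividing the two relations gives, uniformly in $t\in[1/4,1/2]$,

$$K(tx)=\frac{tK(x)}{1-(1-t)K(x)}+o(1).$$

If $K$ does not tend to 1, choose $d$ with $\liminf K<d<1$. Put $\vartheta=1/(2-d)<1$ and take $0<\xi<(1-\vartheta)d$. For all $x$ beyond some $x_\xi$ and all $t\in[1/4,1/2]$,

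$$K(x)\le d\ \Longrightarrow\ K(tx)\le\vartheta K(x)+\xi\le d .$$

Fix $z\ge x_\xi$. There are arbitrarily large $x$ with $K(x)\le d$. For such an $x\ge2z$, write $z=t^ix$ with $i=\lfloor\log_2(x/z)\rfloor$, so that $t\in[1/4,1/2]$. Iterating the implication gives $K(z)\le\vartheta^id+\xi/(1-\vartheta)$. Letting $x\to\infty$ yields $K(z)\le\xi/(1-\vartheta)$. Since $\xi$ is arbitrarily small, $K\to0$. ∎

The last lemma deals with the random error. Write $X_i=\varphi(E_i)$, where the $E_i$ are independent standard exponential variables, and let $Z_n=E_{n-k_n+1,n}$. By Rényi's representation of exponential order statistics (see [9]), $Z_n=x_n+O_P(k_n^{-1/2})$. Also, given $Z_n=z$, the variable $k_n\hat\sigma_n$ is distributed as a sum of $k_n-1$ independent copies of $\varphi(z+E_1)-\varphi(z)$, each with mean $\sigma(z)$.

**Lemma 4.** *Assume (S1)–(S3). Let $F$ be arbitrary, and let $\sigma\in[0,\infty]$ be the mean excess (1).*

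*(i) If $\hat q_{\rm ET}/q(p_n)\to1$ in probability, then $\sigma$ is finite and $\sigma=O(\varphi/\rho)$.*

*(ii) If $\sigma=O(\varphi/\rho)$, then $\hat q_{\rm ET}=T(Z_n,y_n)+O_P(k_n^{-1/2}\varphi(y_n))$.*

**Proof.** (i) Let $x\to\infty$. In each of the three steps below we choose an index $n\to\infty$ with $|x_n-x|\le2$. Then (8) applies and $r_n\asymp h(x)$. With probability tending to one,

$$\varphi(Z_n)>0\quad\text{and}\quad\varphi(y_n)/2\le\hat q_{\rm ET}\le2\varphi(y_n).$$

We intersect these events with others whose probability stays away from zero, and read off deterministic inequalities on the nonempty intersection.

*Step 1: subexponential growth.* Take $x_n=x+o(1)$ and $w=x+h(x)/2$. Let $N$ be the number of $E_i$ exceeding $w$. Since $\mathbb EN\sim k_ne^{-h(x)/2}$, with probability tending to one we have $r_nN/k_n\le1/4$ and $Z_n\le w$. The event $\{E_{n,n}\le y_n\}$ has probability $(1-p_n)^n$, which stays away from zero by (S3). On the intersection of these events,

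$$\varphi(y_n)/2\le\hat q_{\rm ET}\le(1+r_n)\varphi(w)+\varphi(y_n)/4 .$$

Since $y_n\ge x+h(x)\ge w+h(w)/3$, it follows that $\varphi(w+h(w)/3)\le Ch(w)\varphi(w)$ for all large $w$. Along the sequence $w_{i+1}=w_i+h(w_i)/3\le2w_i$, the increments of $\log\varphi$ are thus $o(w_{i+1}-w_i)$. Hence $\log\varphi(x)=o(x)$, and (M) and (B3) hold.

*Step 2: bounded growth over a window.* Take $x_n=x+1+o(1)$, so that $Z_n\in[x,x+2]$ with probability tending to one. By Markov's inequality, $\hat\sigma_n\le2\sigma(Z_n)$ with probability at least $1/2$. On these events, (3) gives $\hat\sigma_n\le2e^2\sigma(x)$, and (1) gives $\varphi(Z_n)\le\varphi(x+2)\le\varphi(x)+e^2\sigma(x)$. Therefore

$$\varphi(x+h(x))\le\varphi(y_n)\le C(\varphi(x)+h(x)\sigma(x)).$$

By Lemma 1, $\varphi(x+Ah(x))=O(\varphi(x))$.

*Step 3: bound on the scale.* Take $x_n=x-1+o(1)$. The number of $E_i$ exceeding $x+1$ is binomial, with mean equivalent to $e^{-2}k_n\to\infty$. With probability tending to one, this number lies in $[e^{-3}k_n,k_n]$ and $Z_n\le x$. On this event, $\hat\sigma_n\ge e^{-3}(\varphi(x+1)-\varphi(x))$. Since $r_n\hat\sigma_n\le2\varphi(y_n)\le C\varphi(x)$, we obtain

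$$\varphi(x+1)\le(1+C/h(x))\,\varphi(x).$$

By iteration, $\varphi(x+s)\le\varphi(x)\exp(C(s+1)/h(x))$ for all $s\ge0$. Inserting this bound in (1) gives $\sigma=O(\varphi/h)$.

(ii) By (7), for large $z$ and all $s\ge0$,

$$0\le\varphi(z+s)-\varphi(z)\le\Phi(z+s)-\Phi(z)+\sigma(z)\le C(1+s)e^{s/4}\varphi(z)/\rho(z).$$

So $\varphi(z+E_1)-\varphi(z)$ has second moment $O(\varphi(z)^2/\rho(z)^2)$. Conditionally on $Z_n$, on the event $\{|Z_n-x_n|\le1\}$, Chebyshev's inequality gives

$$r_n(\hat\sigma_n-\sigma(Z_n))=O_P(k_n^{-1/2}\varphi(y_n)).$$

The result follows from the identity

$$\hat q_{\rm ET}-T(Z_n,y_n)=r_n(\hat\sigma_n-\sigma(Z_n))+(Z_n-x_n)\sigma(Z_n),$$

whose last term is also $O_P(k_n^{-1/2}\varphi(y_n))$. ∎
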